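# Subsidized Exploration: Sharp Minimax Regret for Piecewise-Stationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit, the learner must keep sampling inferior arms, because any of them may silently become the best. With $K$ arms, $M$ segments and $T$ rounds, the resulting regret is known to be $\sqrt{KMT}$ up to logarithmic factors. We determine it up to a factor $1+o(1)$. For rewards in $[0,1]$ with means at most $p\le 1/5$, the minimax regret is asymptotic to $\sqrt{2p(1-p)KMT}$ as $K$, $M$ and $T/(KM)$ grow at any relative rates. No condition is placed on gaps, change sizes or segment lengths. For unrestricted means and slowly vanishing gaps, the minimax regret is asymptotic to $\sqrt{KMT/2}$. The upper bound comes from a mechanism that we call subsidized exploration, which uses one stack and constant expected time per round. When $K$ and $M$ are at least polylogarithmic in $T$, the same leading constant is attainable without knowing $M$.

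## 1 Introduction

A multi-armed bandit (MAB) learner repeatedly selects one of $K$ arms and sees only the reward of that arm. In the piecewise-stationary model, the reward distributions change at unknown times and stay fixed in between. Exploration can then never stop. Its cost has to be weighed against the reward lost while a new best arm goes unnoticed.

Many exploration rules have been proposed for this model. Li, Hsieh and Huang (2024) ask for a simple rule that balances the two costs without knowing the number of segments $M$, and they propose a diminishing schedule. Two questions remain after this line of work.

(i) *What is the optimal balance?* The published upper and lower bounds that we know of differ by a logarithmic factor, and even a constant-factor match would not identify an optimal rule.

(ii) *What does it cost not to know $M$?* Order-wise bounds cannot tell whether adaptation is free.

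We answer both questions for problems with many arms and many changes. Let $V$ be the largest reward variance allowed by the model. In the two regimes defined in Section 2, our contributions are as follows.

**An exact minimax law.** The minimax regret is $(1+o(1))\sqrt{2VKMT}$ (Corollary 4.3). We are not aware of an earlier sharp constant for this problem.

**A minimal algorithm that attains it.** The algorithm spends an exploration budget measured in *lost reward*, rather than in pulls. It has no global restarts, and its work per round does not depend on $K$ (Theorem 4.1).

**Free adaptation.** If $K$ and $M$ are at least polylogarithmic in $T$, not knowing $M$ costs a factor $1+o(1)$ (Theorem 5.1).

**Table 1.** Regret bounds. "Separation" means lower bounds on segment lengths or change sizes.

| Result | $M$-free | Separation | Regret |
|---|---|---|---|
| Exp3.S (Auer et al., 2002b) | no | no | $O(\sqrt{KMT\log(KT)})$ |
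| M-UCB (Cao et al., 2019) | no | yes | $\tilde O(\sqrt{KMT})$ |
| Diminishing exploration (Li et al., 2024) | yes | yes | $\tilde O(\sqrt{KMT})$ |
| AdSwitch (Auer et al., 2019) | yes | no | $O(\sqrt{KMT\log T})$ |
| Lower bound (e.g., Seznec et al., 2020) | | | $\Omega(\sqrt{KMT})$ |
| **Theorem 4.1** | no | no | $(1+o(1))\sqrt{2VKMT}$ |
| **Theorem 5.1** | yes | no | $(1+o(1))\sqrt{2VKMT}$ |
| **Theorem 4.2** (lower bound) | | | $(1-o(1))\sqrt{2V(K-1)MT}$ |

### 1.1 Related Work

**Known Number of Changes.** Passive methods forget old data (Auer et al., 2002b; Garivier and Moulines, 2011). Active methods combine forced exploration with a change detector (Liu et al., 2018; Cao et al., 2019). Garivier and Moulines also showed that one hidden improvement of an inferior arm forces regret of order $\sqrt T$. Our lower bound sharpens their idea, using the data-processing argument of Garivier et al. (2019).

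**Unknown Number of Changes.** Besson et al. (2022), Li et al. (2024) and Gerogiannis et al. (2026) adapt to $M$ under separation conditions. Auer et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022) need no such conditions. Zhang (2026) obtains $O(\sqrt{KMT}\log^4T)$ even for oblivious adversarial rewards. Our extension uses the bandit-over-bandit method of Cheung et al. (2019), together with a monitor modeled on the tests of Auer et al. (2019) and Wei and Luo.

**Sequential Search and Bidding.** Short, repeated sequential tests are a classical tool for detection and search under sampling constraints (Assaf, 1988; Lai et al., 2011). The device of giving an allowance to agents that pay a bid and collect the reward comes from economic models of learning (Baum, 1999; Oesterheld et al., 2023). Lemma B.1 is the usual accounting identity for that device. What we add is the stack of bids and its sharp analysis.

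## 2 Problem Formulation

**Piecewise-Stationary Bandit Environment.** There are $K\ge2$ arms and $T$ rounds. Distributions $f_{k,t}$ on $[0,1]$, with means $\mu_{k,t}$, are fixed in advance. The horizon splits into at most $M$ intervals, called segments, on each of which all distributions are constant. In round $t$ the learner selects $A_t$ and observes a fresh draw $X_t$ from $f_{A_t,t}$. Write $\mu_t^*=\max_k\mu_{k,t}$.

Let $\mathcal E(p,D)$ be the class of these environments in which every mean is at most $p$ and every gap $\mu_t^*-\mu_{k,t}$ is at most $D$. Put
$$V=\max_{0\le\mu\le p}\mu(1-\mu).$$

**Regret Minimization.** The dynamic regret and its minimax value are
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{A_t,t}),\qquad \mathcal R^*=\inf_{\text{policies}}\ \sup_{\mathcal E(p,D)}\mathcal R(T).$$
We call the sum inside the expectation the pseudo-regret. We fix $p$ and consider two regimes.

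- **(R1)** $0<p\le1/5$ and $D=1$. The means are small, as click-through rates are, and nothing else is restricted.
- **(R2)** $0<p\le1$, $D\to0$ and $D\sqrt{T/(KM)}\to\infty$. The arms are close to one another, although their common level may jump arbitrarily.

## 3 The Proposed Framework: Subsidized Exploration

### 3.1 Trials and Bids

The algorithm keeps a stack of *trials*. A trial has an arm, a *floor* $\phi\le p$ and a *credit* $y$. Only the top trial plays. It pays a *bid*, initially equal to its floor, and collects the reward. It leaves the stack when its credit runs out. New trials receive their starting credit from a subsidy of $\varepsilon$ per round.

Fix $\delta\in(0,V/4]$ and set
$$a=p+\delta,\qquad \lambda=\varepsilon/a,\qquad \kappa=\delta\varepsilon,\qquad B=L/\varepsilon .$$
The constant $L$, and the constant $G$ below, depend only on $\delta$. They are chosen in Lemma B.3.

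### 3.2 Promotion

A trial is *promoted* when its credit first reaches $B$. Its next bid is $p$. After $n\ge1$ further pulls with average reward $\hat\mu_n$, its bid is the projection of
$$\hat\mu_n+G\varepsilon^{-1/2}n^{-3/4}-\tfrac34\kappa \tag{1}$$
onto $[\phi,p]$. A promoted trial thus bids roughly the mean of its arm.

**Algorithm 1: Subsidized exploration.** Start with an empty stack. In each round $t$:

1. Let the *level* $\theta_t$ be the bid of the top trial, or $0$ if the stack is empty.
2. With probability $\lambda$, push a new trial with a uniformly random arm, credit $a$ and floor $\min\{p,\theta_t+J\kappa\}$. Here $\mathbb P(J=j)=2^{-j}$ for $j\ge1$.
3. If the stack is empty, play arm 1 and end the round. Otherwise play the arm of the top trial and set $y\leftarrow y+X_t-\text{bid}+\zeta$, where $\zeta$ is uniform on $\{-\delta,\delta\}$.
4. If $y<a$, reset $y$ to $a$ with probability $y/a$, and otherwise pop the trial.
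5. If $y\ge B$ for the first time, promote the trial.

Credits are never negative, since $y\ge p+\delta$ before each pull. Step 4 is a fair bet. The noise $\zeta$ keeps the variance of each step away from zero.

## 4 Regret Analysis

**Theorem 4.1.** *Fix $p\in(0,1]$ and $\delta\in(0,V/4]$. There are $C,\varepsilon_0>0$, depending only on $p$ and $\delta$, with the following property. Suppose that $p\le1/5$ or $D\le\delta^2/2$. Then, for all $K,M,T$ and $\varepsilon\le\varepsilon_0$, Algorithm 1 satisfies on $\mathcal E(p,D)$*
$$\mathcal R(T)\le\underbrace{(1+5\delta)\,\varepsilon T}_{(a)}+\underbrace{(1+8\delta)\,\frac{VKM}{2\varepsilon}}_{(b)}+\underbrace{\frac{CM}{\varepsilon}}_{(c)}. \tag{2}$$
*Without the condition on $p$ or $D$, the bound holds with $3$ in place of $V$.*

Term (a) is essentially the subsidy. Term (b) is the cost of finding the best arm once per segment. If that arm exceeds the level by $x$, each unit of credit given to it leads to promotion with probability about $2x/V$. It receives $\varepsilon/K$ units per round. It is therefore found after a loss of about $VK/(2\varepsilon)$, whatever $x$ is. Term (c) covers interference between trials, and it does not grow with $K$.

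All proofs are in Appendix B.

### 4.1 A Matching Lower Bound

**Theorem 4.2.** *For every $p\in(0,1]$ and $\delta>0$ there is $C$ such that, whenever $K\ge2$, $M\ge C$, $T\ge CKM$ and $D\ge C\sqrt{KM/T}$,*
$$\mathcal R^*\ge(1-\delta)\sqrt{2V(K-1)MT}.$$

Taking $\varepsilon=\sqrt{VKM/(2T)}$ in (2), passing to the limit, and then letting $\delta\to0$ gives the main result.

**Corollary 4.3 (Minimax regret).** *Let $K$, $M$ and $T/(KM)$ tend to infinity, at any relative rates. In both (R1) and (R2),*
$$\mathcal R^*=(1+o(1))\sqrt{2VKMT}.$$

**Discussion.** In the lower bound, an arm with gap $\Delta$ silently moves to $\Delta$ above the best arm. A pull of this arm costs $\Delta$ and yields information about $2\Delta^2/V$, while each round of delay costs $\Delta$. The gap cancels from the product of the two costs. The optimal sampling rate of the arm is proportional to $1/\Delta$, so every inferior arm should lose reward at the same rate. The subsidy enforces this rule without estimating the gaps.

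## 5 Extension to an Unknown Number of Segments

Algorithm 1 uses $M$ only to set $\varepsilon$. Algorithm 2, given in Appendix A, selects $\varepsilon$ block by block with Exp3. Raw block rewards are too variable for this purpose, since they follow the unknown $\mu_t^*$. We therefore run a coarse monitor on a vanishing fraction of the rounds and score each block against it. The monitor also determines how far a poor choice of $\varepsilon$ may fall behind before it is stopped.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Fix $p$ and $\delta\in(0,V/4]$. Let $T\to\infty$ with $K,M\ge(\log T)^c$ and $T/(KM)\to\infty$. In both (R1) and (R2), Algorithm 2, which is given neither $M$ nor $D$, satisfies*
$$\sup_{\mathcal E(p,D)}\mathcal R(T)\le(1+8\delta+o(1))\sqrt{2VKMT}.$$

Since $\delta$ is arbitrary, knowing $M$ has no first-order value in this range.

## 6 Concluding Remarks

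We identified the leading constant of the minimax regret for piecewise-stationary bandits with many arms and many changes, and showed that it is unchanged when $M$ is unknown.

The results have three limitations. First, they are asymptotic: our constant in term (c) is large, and we report no experiments. Second, for fixed $K$, or for $p>1/5$ with unrestricted gaps, our bounds match only up to a constant factor. Third, we do not know whether the polylogarithmic conditions in Theorem 5.1 can be removed.

## References

- D. Assaf. A dynamic sampling approach for detecting a change in distribution. *Annals of Statistics*, 1988.
- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002a.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002b.
- P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
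- E. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.
- L. Besson, E. Kaufmann, O.-A. Maillard, J. Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. *JMLR*, 2022.
- Y. Cao, Z. Wen, B. Kveton, Y. Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. *AISTATS*, 2019.
- W. C. Cheung, D. Simchi-Levi, R. Zhu. Learning to optimize under non-stationarity. *AISTATS*, 2019.
- A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.
- A. Gerogiannis, Y.-H. Huang, S. Bose, V. Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.
- L. Lai, H. V. Poor, Y. Xin, G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Information Theory*, 2011.
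- K.-T. Li, P.-C. Hsieh, Y.-C. Huang. Diminishing exploration: a minimalist approach to piecewise stationary multi-armed bandits. arXiv:2410.05734, 2024.
- F. Liu, J. Lee, N. Shroff. A change-detection based framework for piecewise-stationary multi-armed bandit problem. *AAAI*, 2018.
- C. Oesterheld, A. Demski, V. Conitzer. A theory of bounded inductive rationality. *TARK*, 2023.
- J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.
- J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A: The Extended Algorithm

**Algorithm 2.** Let $\Lambda=\lceil\log_2T\rceil$, $h=\Lambda^{c_0}$, $n=h^6$ and $\Gamma=c_1\sqrt\Lambda$, where $c_0,c_1$ are large absolute integers.

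Divide time into $n$ *blocks*. Each block has $F=\lceil T/(nh)\rceil$ *frames* of $h$ rounds. The first $\Lambda+1$ rounds of a frame form *lanes* $0,\dots,\Lambda$ of the monitor. The other $h'=h-\Lambda-1$ rounds are *main* rounds.

**The monitor.** The monitor starts afresh in each block and works in *runs*. A run has a planned length of $w$ frames and a target $U$.

The first run of a block, and the first run after an alarm, has $w=1$ and $U=1$. A run completed without an alarm is followed by one with $w$ doubled. Its target is the average lane-0 reward of the completed run plus $2\Gamma\sqrt{K/w}$, using the new $w$.

Within a run:

1. Lane 0 plays a fresh copy of UCB, with confidence radius $\sqrt{3\Lambda/N}$ for an arm pulled $N$ times. It raises an alarm if its running sum of $U-X$ exceeds $5\Gamma\sqrt{Kw}$.
2. Each lane $j\ge1$ with $s=2^j\le w/K$ cuts the run into windows of $s$ frames. Each window is *probed* independently with probability $\sqrt{Ks/w}$.
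3. A probe draws a uniformly random arm and plays it once per frame of its window. It raises an alarm if its running sum of $X-U$ exceeds $\Gamma\sqrt s$. It is abandoned if that sum falls below $-\Gamma\sqrt s$.
4. A lane that is not probing repeats the arm of lane 0.

An alarm ends the run at the end of the frame. Let $\hat m_b$ be one plus the number of alarms in block $b$.

**The main rounds.** Let $\mathcal G$ consist of the numbers $\varepsilon_0(1+1/\Lambda)^{-i}$, $i\ge0$, that are at least $1/T$. Let $\bar m_b$ be the least power of two that is at least $\max\{1,n^{-2/3}\sum_{b'<b}\hat m_{b'}\}$. Define the cap
$$z_b=h^2\sqrt{K\bar m_bF}.$$

In block $b$:

1. Exp3, tuned for $n$ rounds and losses in $[-z_b,z_b]$, selects $\varepsilon\in\mathcal G$. It is restarted whenever $z_b$ changes.
2. A fresh copy of Algorithm 1 with this $\varepsilon$ plays the main rounds.
3. After $t$ frames, let $Z_t$ be $h'$ times the total lane-0 reward, minus the total main reward. Once $Z_t>z_b$, stop the copy and repeat the arm of lane 0 in the remaining main rounds.
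4. The loss $g_b(\varepsilon)$ given to Exp3 is $Z_t$ at the stopping frame, or $Z_F$ if there was none, projected onto $[-z_b,z_b]$.

## Appendix B: Proof Detail

### B.1 Proof of Theorem 4.1

In this subsection, $C,C_1,C_2,\dots$ depend only on $p$ and $\delta$. We take $\varepsilon_0\le1$ small enough that $\lambda\le1/4$. Note that $\delta\le1/16$.

**Lemma B.1 (Accounting).** $\mathcal R(T)\le\varepsilon T+\mathbb E\sum_{t\le T}(\mu_t^*-\theta_t)$.

*Proof.* The total credit starts at zero and stays nonnegative. Step 2 adds $\lambda a=\varepsilon$ in expectation. The noise and the fair bet add zero in expectation. The bid paid in round $t$ is at least $\theta_t$, and a round with an empty stack has $X_t\ge0=\theta_t$. Hence $0\le\varepsilon T+\mathbb E\sum_t(X_t-\theta_t)$. ∎

Now fix a segment and condition on the stack at its start. Extend the segment forever. This does not change the law of the levels within the actual segment. Write $\mu_k$ for the means, and let $*$ be a fixed best arm, with mean $\mu^*$.

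From here on, "trial" means a trial pushed after the segment starts. Give each trial its own independent sequences of rewards and coins. They determine its *solo path*, which it would follow if it were pulled without interruption. We assign credit $0$ to a popped trial.

**Lemma B.2 (Probability of promotion).** *Consider a trial with $x=\mu_k-\phi>0$. Let $\rho$ be the probability that its solo path is promoted, and let $\sigma$ be the number of pulls until it is promoted or popped. Then $\mathbb E[\sigma\mid\text{promoted}]\le2B/x$ and $\rho\ge2ax/3$. If $p\le1/5$ or $x\le\delta^2$, then*
$$\rho\ge\frac{2ax}{(1+4\delta)V}. \tag{3}$$

*Proof.* Let $y_n$ be the credit after $n$ pulls. Up to time $\sigma$, the process $y_n-nx$ is a martingale and $0\le y_n\le B+2$. Optional stopping shows that $\sigma$ is finite almost surely and that $x\,\mathbb E\sigma\le(B+2)\rho$. The first claim follows, as we will choose $L\ge4$.

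Let $\xi=X-\phi+\zeta$, and suppose that $\gamma>0$ satisfies $\mathbb Ee^{-\gamma\xi}\le1$. Put
$$v(y)=1-\frac{e^{-\gamma(y-a)}}{1+\gamma a}.$$
Then $\mathbb E\,v(y+\xi)\ge v(y)$. Also $v$ is concave and $v'(a)=v(a)/a$, so $v(y)\le v(a)y/a$.

Give value $v(y)$ to a live trial and value $0$ to a popped one. By these two inequalities, the value is a submartingale in $[0,1]$. Therefore
$$\rho\ge v(a)=\frac{a}{1/\gamma+a}. \tag{4}$$

It remains to choose $\gamma$. Write $\mu=\mu_k$. By convexity,
$$\log\mathbb Ee^{-\gamma\xi}\le-\gamma x+\psi(\gamma)+\delta^2\gamma^2/2,\qquad \psi(u)=u\mu+\log(1-\mu+\mu e^{-u}).$$
We have $\psi(0)=\psi'(0)=0$. With $m_u=\mu e^{-u}/(1-\mu+\mu e^{-u})\le p$, we also have $\psi''=m_u(1-m_u)\le V$ and $\psi'''=-(1-2m_u)\psi''$.

Thus $\gamma=2x/(V+\delta^2)$ is admissible, and (4) gives $\rho\ge2ax/(V+\delta^2+2ax)$. The denominator is at most $3$. It is at most $(1+4\delta)V$ when $x\le\delta^2$.

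Now let $p\le1/5$, so that $\psi''(u)\le Ve^{-3u/5}$. For $z\ge0$,
$$(1+z/3)(e^{-z}-1+z)\le z^2/2.$$
Indeed, the right side minus the left side vanishes at $0$ together with its derivative, and its second derivative is $(1-(1+z)e^{-z})/3\ge0$. Integrating $\psi''$ twice therefore gives
$$\psi(\gamma)\le\frac{V\gamma^2}{2(1+\gamma/5)}\le\frac{V\gamma}{2(1/\gamma+p)}.$$

Since $x\le p$, we have $V/(2x)\ge2/5\ge2p$. Define $\gamma$ by $1/\gamma+p=(1+\delta)V/(2x)$. Then $0<\gamma\le4x/V$, so
$$\psi(\gamma)+\frac{\delta^2\gamma^2}2\le\gamma x\Big(\frac1{1+\delta}+\frac\delta2\Big)\le\gamma x.$$
This $\gamma$ is admissible. Finally, $1/\gamma+a=(1+\delta)V/(2x)+\delta\le(1+4\delta)V/(2x)$, which proves (3). ∎

Call a promoted solo path *reliable* if it is never popped and all its bids after promotion are at least $\mu_k-\kappa$.

**Lemma B.3 (Reliability).** *One can choose $G$ and $L\ge4$, depending only on $\delta$, so that the following holds. If $\mu_k-\phi\ge\kappa$, then given the solo path up to promotion, it is reliable with probability at least $1-\delta$.*

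*Proof.* Number the pulls after promotion $1,2,\dots$. Put $u_n=n\varepsilon^2$ and $w_n=\varepsilon^{-1}(Gu_n^{1/4}+\delta u_n/4)$. Consider the event
$$\Big|\sum_{i\le n}(X_i-\mu_k)\Big|+\Big|\sum_{i\le n}\zeta_i\Big|\le w_n\quad\text{for all }n\ge1.$$
By Kolmogorov's inequality on dyadic ranges, it fails with probability at most
$$\sum_{n=1,2,4,\dots}\frac{4n}{w_n^2}\le4\sum_{n=1,2,4,\dots}\min\Big\{\frac{\sqrt{u_n}}{G^2},\frac{16}{\delta^2u_n}\Big\}=O\Big(\frac1G+\frac1{\delta^2G^2}\Big).$$
The last step splits the sum at $u_n=G^2$. Choose $G$ so that this bound is at most $\delta$.

On the event, the bid after $n\ge1$ pulls lies in
$$[\,\mu_k-\kappa,\ \mu_k+2G\varepsilon^{-1/2}n^{-3/4}-\kappa/2\,].$$
This holds for (1), and the projection preserves it because $\phi\le\mu_k-\kappa$ and $p\ge\mu_k$.

Use $\sum_{i\le n}i^{-3/4}\le4n^{1/4}$. As long as no fair bet has occurred, the credit after $n$ pulls is at least
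$$\varepsilon^{-1}\big(L-9Gu_n^{1/4}+\delta u_n/4\big)-2.$$
Choose $L$ so that the bracket is at least $4$ for every $u_n\ge0$. The credit then stays at least $2\ge a$, and no fair bet ever occurs. ∎

Call a trial *permanent* if it is never popped in the actual process. This includes a trial that is buried forever under another one.

While a trial is in the stack, the algorithm never looks below it. The probability that a new trial is permanent is therefore a function $q(\phi)$ of its floor. Extend $q$ by $q(\phi)=q(p)$ for $\phi>p$, and define
$$q_1(\theta)=\sum_{j\ge1}2^{-j}q(\theta+j\kappa),$$
$$q_2(\theta)=\sum_{j\ge1}2^{-j}q_1(\theta+j\kappa)=\sum_{j\ge1}(j-1)2^{-j}q(\theta+j\kappa).$$

A round with level $\theta$ pushes a permanent trial with probability $\lambda q_1(\theta)$. Hence a trial on top with bid $b$ is buried forever before its next pull with probability
$$\frac{\lambda q_1(b)}{1-\lambda+\lambda q_1(b)}\le2\lambda q_1(b). \tag{5}$$
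This also holds conditionally on its solo path.

**Lemma B.4 (Probability of permanence).** *Let $\bar x(\theta)=\frac1K\sum_k(\mu_k-\theta)^+$ and $Q(\theta)=\sup_{\phi\ge\theta}q(\phi)$. Then $Q(\theta)\le(32\bar x(\theta)+128\lambda)/\delta^2$ for $\theta\in[0,p]$.*

*Proof.* Write $Q=Q(\theta)$. We may assume that $r=2\lambda Q>0$. Take a trial with arm $k$ and floor at least $\theta$, and let $N\le\infty$ be the length of its solo path. By (5), it is popped with probability at least $\mathbb E(1-r)^N$.

Put $x_k=(\mu_k-\theta)^+$ and $u=8x_k/\delta^2+4\sqrt r/\delta$. Suppose first that $u\le1$. Each step $\xi=X-\text{bid}+\zeta$ is at most $2$. Its conditional mean is at most $x_k$, and its conditional second moment is at least $\delta^2$. Since $e^{-z}\ge(1-z/2)^2$ for $z\le2$,
$$\mathbb E[e^{-u\xi}\mid\text{past}]\ge1-ux_k+u^2\delta^2/4\ge1+2r\ge(1-r)^{-1}.$$
By convexity, the fair bet cannot decrease the expectation of $e^{-uy}$. So $(1-r)^ne^{-uy_n}$, stopped at $N$, is a bounded submartingale. It follows that $\mathbb E(1-r)^N\ge e^{-ua}\ge1-2u$.

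The trial is thus permanent with probability at most $2u$. This is trivially true for $u>1$ as well. Averaging over $k$ and taking the supremum over floors gives
$$Q\le\frac{16\bar x}{\delta^2}+\frac{8\sqrt{2\lambda Q}}\delta\le\frac{16\bar x}{\delta^2}+\frac Q2+\frac{64\lambda}{\delta^2}.\qquad∎$$

Call a trial a *winner* if $\mu_k-\phi\ge\kappa$, it is promoted in the actual process, and its solo path is reliable. Let $s_k(\theta)$ be the probability that a round with level $\theta$ pushes a winner with arm $k$.

**Lemma B.5 (Winners).** *(i) For every number $m$,*
$$\mathbb E\sum_t\mathbf 1\{\theta_t<m-\kappa\}\sum_{k:\mu_k\ge m}s_k(\theta_t)\le1.$$
*(ii) Fix $k$ and $\theta$. Put $x_j=\mu_k-\theta-j\kappa$ and $r_j=2\lambda q_1(\theta+j\kappa)$. Let $\rho_j$ be the solo promotion probability for arm $k$ and floor $\theta+j\kappa$. Then*
$$s_k(\theta)\ge\frac{(1-\delta)\lambda}K\sum_{j:\,x_j\ge\kappa}2^{-j}\rho_j(1-r_j)^{2B/x_j}. \tag{6}$$

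*Proof.* (i) The left side is the expected number of winners with mean at least $m$ that are pushed from levels below $m-\kappa$. We show that there is at most one.

Suppose there are two. Once the earlier one is promoted, its bids are at least $m-\kappa$, and so are all later levels. The later one is therefore pushed before that promotion. But it is never popped, so the earlier one is never pulled again and never promoted. This is a contradiction.

(ii) Given a solo path that is promoted after $\sigma$ pulls, (5) shows that the trial receives these pulls with probability at least $(1-r_j)^\sigma$. Apply Lemma B.3, then Jensen's inequality with the bound on $\mathbb E[\sigma\mid\text{promoted}]$ from Lemma B.2. ∎

**Lemma B.6 (One segment).** *Let $H=\dfrac{(1+4\delta)VK}{2(1-\delta)\varepsilon}$. If $p\le1/5$ or $D\le\delta^2/2$, then a segment of length $\ell$ satisfies*
$$\mathbb E\sum_t(\mu^*-\theta_t)\le\frac{4\kappa\ell+H}{1-\delta}+\frac C\varepsilon .$$

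*Proof.* Let $C_1=4B\lambda=4L/a$. By Lemma B.4, there is $C_2\ge1$ such that
$$C_1q_2(\theta)\le C_1Q(\theta)\le C_2(\bar x(\theta)+\varepsilon).$$
Put $\beta=\delta/(3C_2)$ and require $\varepsilon_0\le\beta\delta^2$. Let $\mu^\circ$ be the $\lceil\beta K\rceil$-th largest mean. For a level $\theta$, write $x=\mu^*-\theta$.

Suppose that $p\le1/5$ or $x\le\delta^2$. Apply (6) to arm $*$, using (3) and $(1-r_j)^{2B/x_j}\ge1-2Br_j/x_j$. Since
$$\sum_{j:\,x_j\ge\kappa}2^{-j}x_j\ge\sum_{j\ge1}2^{-j}(x_j-\kappa)=x-3\kappa,$$
we obtain
$$x\le3\kappa+Hs_*(\theta)+C_1q_2(\theta). \tag{7}$$

Rounds with $x\le3\kappa$ contribute at most $3\kappa$ each. The other rounds fall into three cases.

*Case 1: $x>\varepsilon/\beta$ and $\mu^\circ-\theta\le\beta x$.* Here $x\le D+\beta x$, so $x\le2D$ and (7) applies. Fewer than $\beta K$ arms have mean above $\mu^\circ$, so $\bar x(\theta)\le2\beta x$. Hence $C_1q_2(\theta)\le3C_2\beta x=\delta x$, and
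$$(1-\delta)x\le3\kappa+Hs_*(\theta).$$

*Case 2: $x>\varepsilon/\beta$ and $\mu^\circ-\theta>\beta x$.* For each arm with $\mu_k\ge\mu^\circ$, keep only the term $j=1$ in (6). We have $x_1\ge\beta x-\kappa\ge\beta x/2\ge\kappa$, so $\rho_1\ge a\beta x/3$.

Lemma B.4 gives $r_1\le C_3\varepsilon x$, and we always have $r_1\le1/2$. Therefore
$$(1-r_1)^{2B/x_1}\ge e^{-4Br_1/x_1}\ge e^{-8LC_3/\beta}.$$
There are at least $\beta K$ such arms, so $\sum_{k:\mu_k\ge\mu^\circ}s_k(\theta)\ge\varepsilon x/C_4$. Apply Lemma B.5(i) with $m=\mu^\circ$. The rounds of this case contribute at most $C_4/\varepsilon$ in expectation.

*Case 3: $3\kappa<x\le\varepsilon/\beta$.* Here $x\le\delta^2$, so (7) applies. Also $C_1Q(\theta)\le2C_2\varepsilon/\beta$. Choose a constant $j_0$ with $\sum_{j>j_0}j2^{-j}\le\beta\delta/(2C_2)$. The series for $q_2$ then gives $C_1q_2(\theta)\le C_1j_0q_1(\theta)+\kappa$, so
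$$x\le4\kappa+Hs_*(\theta)+C_1j_0q_1(\theta).$$
A permanent trial pushed from such a level $\theta$ keeps all later levels at least $\theta+\kappa$. At most $1/(\beta\delta)$ such trials can therefore be pushed. So the expected sum of $q_1(\theta_t)$ over the rounds of this case is at most $1/(\beta\delta\lambda)$.

Finally, Lemma B.5(i) with $m=\mu^*$ bounds the expected sum of $s_*(\theta_t)$ over Cases 1 and 3 by one. Adding the cases proves the lemma. ∎

*Proof of Theorem 4.1.* Sum Lemma B.6 over the segments and apply Lemma B.1. For $\delta\le1/16$ we have $4\delta/(1-\delta)\le5\delta$ and $(1+4\delta)/(1-\delta)^2\le1+8\delta$. This gives (2). For the last claim, use $\rho\ge2ax/3$ in place of (3). ∎

### B.2 Proof of Theorem 4.2

Fix a small $\eta>0$, and set
$$m=\lceil1/\eta\rceil,\qquad N=m\Big\lfloor\frac M{m+1}\Big\rfloor,\qquad \omega=\frac{(1+\eta)N}T,$$
$$d=\lceil\eta/\omega\rceil,\qquad g=\frac3{\eta^2}\sqrt{V(K-1)\omega}.$$
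Let $p_0=\min\{p,1/2\}$. Once $\eta$ is fixed, taking $C$ large makes $\omega$ and $2^mg$ as small as we wish, and ensures that $2^mg\le D$.

**The environment.** All rewards are Bernoulli. Initially, arm 1 has mean $p_0-2^mg+g$ and the other arms have mean $p_0-2^mg$.

There are $N$ *stages*. In each stage, independently draw a time $S$ with $\mathbb P(S=s)=\omega(1-\omega)^{s-1}$ and a uniformly random suboptimal arm $k$. From round $S$ of the stage onward, replace $\mu_k$ by $2\mu^*-\mu_k$. The stage lasts $S-1+d$ rounds. Between consecutive groups of $m$ stages, restore the initial means.

This environment is independent of the learner and has at most $M$ segments. Each change at most doubles the distance of the best mean from $p_0-2^mg$. So all means lie in $[p_0-2^mg,p_0]$, and the environment belongs to $\mathcal E(p,D)$. The best arm is always unique, and every other arm has gap at least $g$.

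For now, let the game last until all stages end, extending the policy arbitrarily past round $T$. Tell the learner when each stage begins and what its starting means are. This can only help the learner.

**One stage.** Condition on the past. Fix a suboptimal arm $k$ with gap $\Delta\ge g$. Let $\mathbb P_k$ be the joint law of $S$ and the observations when $k$ is the arm that changes. Let $\mathbb P_0$ be the law when $S$ is drawn but nothing changes and the stage never ends. Define
$$r=\mathbb P_0(A_S=k)/(1-\eta).$$

The expected regret from arm $k$ before the change is
$$\Delta\sum_t(1-\omega)^t\,\mathbb P_0(A_t=k)\ge\alpha_1\frac{\Delta r}\omega,\qquad\alpha_1=(1-\eta)^2. \tag{8}$$
For $0\le j<d$, the geometric law of $S$ gives
$$\mathbb P_0(A_{S+j}=k)\le(1-\omega)^{-j}\,\mathbb P_0(A_S=k)\le r.$$

The Bernoulli divergence is $\mathrm{kl}(u,v)=\int_u^v\frac{z-u}{z(1-z)}\,dz$. Since $2^mg$ is small,
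$$\mathrm{kl}(\mu_k,\mu_k+2\Delta)\le I:=2(1+\eta)\Delta^2/V.$$
Restrict both laws to $S$ and the history through the choice of $A_{S+j}$. By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P_k)\le Ijr$ for these restrictions.

Suppose that $r\le\eta$. Apply data processing to the event $\{A_{S+j}\ne k\}$. Use $\mathrm{kl}(u,v)\ge u\log(1/v)-\mathsf H(u)$, where $\mathsf H$ is the binary entropy. This gives
$$\mathbb P_k(A_{S+j}\ne k)\ge\alpha_2e^{-zj},\qquad \alpha_2=e^{-\mathsf H(\eta)/(1-\eta)},\qquad z=\frac{Ir}{1-\eta}.$$
After the change, every other arm has gap at least $\Delta$. The possibility that $k$ changes therefore contributes at least
$$\frac{\alpha_2\Delta}{K-1}\sum_{j<d}e^{-zj} \tag{9}$$
to the expected regret after the change.

Let $\Phi=\sqrt{2V/((K-1)\omega)}$. For small $\eta$ we have $\alpha_1,\alpha_2\ge1/2$. There are three cases.

- If $r>\eta$, then (8) is at least $g\eta/(2\omega)\ge\Phi$.
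- If $r\le\eta$ and $e^{-zd}\ge\eta$, then (9) is at least $g\eta^2/(2(K-1)\omega)\ge\Phi$.
- Otherwise, $\sum_{j<d}e^{-zj}\ge(1-\eta)/z$. By the AM–GM inequality, the sum of (8) and (9) is at least
$$\frac{2(1-\eta)\sqrt{\alpha_1\alpha_2}\,\Delta}{\sqrt{(K-1)\omega I}}=\alpha\Phi,\qquad\alpha=(1-\eta)\sqrt{\frac{\alpha_1\alpha_2}{1+\eta}}.$$

Here $\alpha\le1$, and $\alpha\to1$ as $\eta\to0$. Summing over the $K-1$ arms and the $N$ stages gives expected regret at least
$$\alpha N\sqrt{2V(K-1)/\omega}=\alpha\sqrt{2V(K-1)NT/(1+\eta)}. \tag{10}$$

**Returning to horizon $T$.** The total length $\mathcal T$ of the stages has mean at most $T$ and variance at most $N/\omega^2$. Hence $\mathbb E(\mathcal T-T)^+\le\sqrt N/\omega$.

Deleting the rounds after $T$ removes at most $2^mg\sqrt N/\omega$ of expected regret. This is a fraction $O_\eta(N^{-1/2})$ of (10). If $\mathcal T<T$, keep the last means until round $T$.

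Finally, $N/M\to m/(m+1)$ as $M\to\infty$. Take $\eta$ small and then $C$ large. Some realization of the environment then has the claimed regret. ∎

### B.3 Proof of Theorem 5.1

Here $\tilde O$ hides absolute constants and powers of $\Lambda$ that do not depend on $c_0$. Take $c=7c_0+1$. For large $T$ we then have $K,M\ge h^7$.

Extend the last segment up to round $nhF\le(1+1/h)T$. This can only increase the regret. Let $m_b$ be the number of segments that meet block $b$, so that
$$\sum_bm_b\le M+n\le(1+1/h)M.$$
Write $\Xi=\sqrt{KMT/h}$. All additive overheads will be $\tilde O(\Xi)$.

We use two standard facts.

- On a stationary bandit with $K\le T$, UCB with the radius in Appendix A has pseudo-regret $O(\sqrt{Kw\Lambda})$ over $w\le T$ rounds, with probability $1-O(T^{-3})$. This follows from the argument of Auer et al. (2002a): when all confidence intervals are valid, each pull of an arm after its first costs at most twice its radius.
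- Consider Exp3 tuned for $n$ rounds and $N$ actions, with fixed losses in $[-z,z]$. Its expected regret over any number of rounds up to $n$ is $O(z\sqrt{nN\log N})$ (Auer et al., 2002b).

For each block and each $\varepsilon\in\mathcal G$, imagine a copy of Algorithm 1 that plays all main rounds of the block without being stopped. The real algorithm follows the selected copy until it stops. These copies and the monitor are independent of the coins of Exp3.

Each high-probability statement below concerns only these copies and the monitor. With suitable constants, a union bound makes all of them hold together with probability $1-O(1/T)$. We work on that event. Its complement contributes $O(1)$ to the regret.

In particular, the Azuma–Hoeffding inequality and the fact about UCB give the following.

- **(E1)** In every lane and on every interval of $\ell$ frames, the total reward is within $\Gamma\sqrt\ell$ of the total mean of the arms played.
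- **(E2)** On every initial part of a run that lies in one segment, lane 0 satisfies $|\sum(\mu^*-X)|\le\Gamma\sqrt{Kw}$.

**Lemma B.7 (The monitor).** *With high probability, every block satisfies $\hat m_b\le m_b$, and the pseudo-regret of its monitor rounds is $\tilde O(\sqrt{K\hat m_bF}+\sqrt{m_bF})$.*

*Proof.* Suppose that all frames since the last alarm, or since the start of the block, lie in one segment. By (E2),
$$\mu^*\le U\le\mu^*+4\Gamma\sqrt{K/w}.$$
Then (E2) rules out an alarm in lane 0, and (E1) rules out an alarm from a probe. Each alarm can thus be charged to a distinct change, so $\hat m_b\le m_b$.

Now fix a run. Divide its frames into *pieces*. A piece is either a maximal set of consecutive frames inside one segment, or a single frame that meets several segments. For a frame $f$, let $x_f$ be the positive part of the largest mean in that frame minus $U$. This quantity is constant on each piece.

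We claim that, over the executed part of the run,
$$\sum_fx_f=\tilde O\Big(\sqrt{Kw}+\sum_{\text{pieces}}\sqrt{\text{length}}\Big). \tag{11}$$
Frames with $x_f\le5\Gamma\sqrt{K/w}$ contribute at most $5\Gamma\sqrt{Kw}$.

To every other piece, with value $x$, assign as its *scale* the least power of two $s$ with $x\sqrt s\ge3\Gamma$. Then $x\sqrt s\le5\Gamma$ and $2\le s\le w/K$. If the piece has executed length $\ell$, all but $\min\{\ell,2s\}$ of these frames lie in completed windows of size $s$ inside the piece. The remaining frames contribute at most $x\sqrt{2s\ell}=O(\Gamma\sqrt\ell)$.

Given the start of the run and $U$, the list of size-$s$ windows inside pieces of scale $s$ is fixed. Each is independently probed with a best arm with probability at least $\sqrt{s/(Kw)}$. By (E1), such a probe is not abandoned and raises an alarm by the end of its window. So, with high probability, only $O(\Lambda\sqrt{Kw/s})$ of these windows are completed. Each contributes at most $5\Gamma\sqrt s$. Summing over $s$ proves (11).

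By its alarm rule and (E1), lane 0 has pseudo-regret at most $\sum_fx_f+\tilde O(\sqrt{Kw})$ in the run.

The lane with window size $s$ makes $\tilde O(\sqrt{Kw/s})$ probes, with high probability. By the abandonment rule and (E1), each probe loses $\tilde O(\sqrt s)$ relative to $U$. Its probing frames therefore obey the same bound as lane 0. Its other frames cost the same as in lane 0, apart from frames that meet several segments. Each of those is a piece of its own and costs at most one.

The block has $\tilde O(\hat m_b)$ runs, whose planned lengths sum to at most $2F$. These runs contain $\tilde O(m_b)$ pieces, of total length $F$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $W_b$ be the pseudo-regret of repeating the arm of lane 0 in all main rounds of block $b$. At most $\min\{m_b,F\}\le\sqrt{m_bF}$ frames meet several segments. Lemma B.7 therefore gives a deterministic $\Gamma_1=\tilde O(1)$ such that
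$$W_b\le\Gamma_1h\big(\sqrt{K\hat m_bF}+\sqrt{m_bF}\big). \tag{12}$$
Put $\tau=\Gamma_1/h$. For large $c_0$ we have $\tau\to0$. Since $K\ge h^2$, we also have
$$\sum_bh\sqrt{m_bF}=O(\sqrt{hMT})=O(\Xi). \tag{13}$$

**Lemma B.8 (The caps).** *With high probability, $\sum_b(W_b-\tau z_b)^+=\tilde O(\Xi)$ and $\sqrt n\,\max_bz_b=O(\Xi)$.*

*Proof.* If $\hat m_b\le\bar m_b$, the first term of (12) is at most $\tau z_b$.

Every other block multiplies the running sum of the $\hat m_{b'}$ by at least $1+n^{-2/3}$. So there are $\tilde O(n^{2/3})$ such blocks. By the Cauchy–Schwarz inequality, their first terms in (12) sum to
$$\tilde O\big(h\sqrt{KFn^{2/3}M}\big)=\tilde O\big(h^{1/2}n^{-1/6}\sqrt{KMT}\big)=\tilde O(\Xi).$$
The second terms are covered by (13).

Finally, $\bar m_b\le4Mn^{-2/3}$. Hence $\sqrt n\,z_b=O(h^{3/2}n^{-1/3}\sqrt{KMT})=O(\Xi)$. ∎

*Proof of Theorem 5.1.* Fix a block $b$ and $\varepsilon\in\mathcal G$. Let $R_b(\varepsilon)$ be the pseudo-regret of the unstopped copy. Let $R^{(t)}$ and $W^{(t)}$ be the parts of $R_b(\varepsilon)$ and $W_b$ incurred in the first $t$ frames. By the Azuma–Hoeffding inequality, with high probability,
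$$|Z_t-(R^{(t)}-W^{(t)})|\le e_b\quad\text{for all }t,$$
for some deterministic $e_b=\tilde O(h\sqrt{m_bF})$ with $e_b\ge h$. This error term includes the frames that meet several segments.

Suppose that $\varepsilon$ is selected and its copy plays through frame $t$. The pseudo-regret of the main rounds is then
$$R^{(t)}+W_b-W^{(t)}\le W_b+g_b(\varepsilon)+2e_b, \tag{14}$$
because $Z_t$ can exceed the cap by at most $h$.

In the other direction, every $\varepsilon\in\mathcal G$ satisfies
$$W_b+g_b(\varepsilon)\le(1+\tau)R_b(\varepsilon)+(W_b-\tau z_b)^++2e_b. \tag{15}$$
To see this, consider three cases.

- If the copy is stopped, then $g_b=z_b\le R_b+e_b$. Also $W_b\le\tau z_b+(W_b-\tau z_b)^+$.
- If it is not stopped and $Z_F\ge-z_b$, then $W_b+g_b\le R_b+e_b$.
- Otherwise, $W_b+g_b=W_b-z_b\le(W_b-\tau z_b)^+$.

Condition on the monitor and on all the copies. The caps and the losses $g_b(\varepsilon)$ then form a fixed table. The caps are nondecreasing and take $O(\Lambda)$ values, and $|\mathcal G|=O(\Lambda^2)$. By Lemma B.8, the expected regret of Exp3 against any fixed $\varepsilon\in\mathcal G$ is $\tilde O(\Xi)$.

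By Lemma B.7, the monitor rounds cost $\tilde O(\sum_b\sqrt{Km_bF})=\tilde O(\Xi)$. Combining these bounds with (13)–(15) and Lemma B.8 gives, for every $\varepsilon\in\mathcal G$,
$$\mathcal R(T)\le(1+\tau)\sum_b\mathbb E\,R_b(\varepsilon)+\tilde O(\Xi).$$

The main rounds of block $b$ form an environment in $\mathcal E(p,D)$ with at most $m_b$ segments. For large $T$, Theorem 4.1 applies to it in either regime, so
$$\sum_b\mathbb E\,R_b(\varepsilon)\le\Big(1+\frac1h\Big)\Big[(1+8\delta)\Big(\varepsilon T+\frac{VKM}{2\varepsilon}\Big)+\frac{CM}\varepsilon\Big].$$
For large $T$, the grid contains a value within a factor $1+1/\Lambda$ of $\sqrt{VKM/(2T)}$. With that value, the right side is $(1+8\delta+o(1))\sqrt{2VKMT}$.

Finally, choosing $c_0$ large makes $\tilde O(\Xi)=o(\sqrt{KMT})$. ∎
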